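# Sharp Boundaries for Directional Error Control in Sparse Logistic Regression with Diverging Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for discovering the signs of coefficients in sparse logistic regression treats the overall signal strength as a constant. We determine what can be discovered when it diverges, at any rate up to the noiseless one-bit limit. The design is Gaussian with bounded spectrum, the sparsity $s\to\infty$ satisfies $s\le p^\vartheta$ with $\vartheta<1$ and $s\log p=o(n)$, and $\log n=O(\log p)$. Coefficients too weak to be located act as extra noise, whose level solves an entropy equation. The Fisher information of the resulting smoothed link defines an effective standard error $\sigma_*$. We construct procedures that control the directional family-wise error rate (FWER), number of false discoveries (FDV) and false discovery rate (FDR). Control holds in finite samples for known covariance, and asymptotically when the precision matrix can be estimated accurately enough. The procedures find standardized coefficients above $\sigma_*\sqrt{2\log p}$, or above $\sigma_*\sqrt{2\log(p/k)}$ under FDR control with $k$ such signals. For identity covariance, $\vartheta<1/2$ and $k=o(s)$, the first constant is optimal, and so is the second when $\log(p/k)\sim\log(p/s)$. In that setting the classical Fisher-information boundary is attainable if and only if $\|\beta\|_2\,s\log(p/s)=o(n)$. The sharp procedures use exponential time. When the covariance and signal strength are known, a polynomial-time method attains the boundary up to a constant factor.

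## 1 Introduction

In high-dimensional binary regression one usually wants a list of relevant variables together with the direction of each effect. The standard approach debiases a penalized estimator (van de Geer et al., 2014) and applies a multiple testing rule to the standardized coordinates. Javanmard and Javadi (2019) controlled the directional FDR in this way for linear models, and Ma et al. (2021) treated the FDR in logistic models. Cui et al. (2021), the starting point of this paper, studied directional FDR, FDV and FWER in generalized linear models. For logistic models this theory needs sparsity below $\sqrt n$ and measures power by the inverse Fisher information; see the survey of Cai et al. (2023).

The theory also treats the size of the linear predictor as fixed. Cui et al. (2021) bound both the covariates and $\|\beta\|_1$, and for the logistic link their error bounds grow exponentially in the product of the two bounds. This excludes data in which the response is highly predictable. It leaves open whether signs can still be discovered there, and whether Fisher information still says how large a coefficient must be.

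Strong signals have been studied for estimation in Euclidean norm. Hsu and Mazumdar (2024), Kuchelmeister and van de Geer (2024) and Chen and Mazumdar (2026) treat the non-sparse case. Jacques et al. (2013), Plan and Vershynin (2013) and Matsumoto and Mazumdar (2025) treat one-bit compressed sensing and sparse binary models. Thresholding at the optimal Euclidean rate only certifies coefficients that exceed the boundary found here by a factor of order $\sqrt s$. Sharp multiple testing boundaries are known for sequence models (Abraham et al., 2024), but we know of none for binary regression with diverging signal.

This paper makes three contributions.

First, we identify the boundary with its constant (Theorems 3 and 4, which match under the restrictions in the abstract). Let $\beta=w/t$ with $w$ of unit norm, and let $F_{t,\gamma}$ be the distribution function of $t\Lambda+\gamma N$, where $\Lambda$ is standard logistic and $N$ is an independent standard normal. With $h$ the binary entropy in nats and $\phi_0=(2\pi)^{-1/2}$, put

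$$
\mathcal H(t,\gamma)=\phi_0\int h(F_{t,\gamma}),\qquad 
\mathcal I(t,\gamma)=\phi_0\int\frac{(F_{t,\gamma}')^2}{F_{t,\gamma}(1-F_{t,\gamma})}.
$$

The effective standard error $\sigma_*$ for a coordinate of $w$ is given by

$$
\mathcal H(t,\gamma_*)-\mathcal H(t,0)=\frac{s\log(p/s)}{n},\qquad \sigma_*^2=\frac1{n\,\mathcal I(t,\gamma_*)}. \tag{1}
$$

Classical theory corresponds to setting $\gamma_*=0$. In the noiseless model the FWER boundary is approximately $1.96\sqrt{s\log(p/s)\log p}\,/n$.

Second, the upper bound holds for correlated Gaussian designs with the same $\sigma_*$. This needs a pilot estimator whose error is at most $\gamma_*$ to first order, whatever the covariance (Theorem 1). We find it in the linear span of a few draws from an exponential-weights posterior. It does not use the covariance.

Third, the converse determines the information about one coordinate from a divergence bound that is accurate only to $o(s\log p)$. We hide a small amount of noise in the model and divide that bound among order $s$ steps.

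Several ingredients are borrowed. Balancing mutual information against support entropy, and splitting a likelihood by overlap with the true support, are familiar from work on support recovery and all-or-nothing transitions (Scarlett and Cevher, 2017; Reeves et al., 2021). Computing weights without the tested column comes from conditional randomization tests (Candès et al., 2018; Liu et al., 2022). The code-length bound for mixtures is used as in Yang and Barron (1999).

Section 2 gives the model and the pilot estimator. Section 3 presents the procedures, their power and the converse. Section 4 gives explicit boundaries and a polynomial-time method. Proofs are in the Supplementary Materials.

## 2 Notations, Model Settings and the Pilot Estimator

### 2.1 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set $\operatorname{sign}(0)=1$ when classifying. Let $\|v\|_\Sigma^2=v^T\Sigma v$ and $\Theta=\Sigma^{-1}$, with columns $\Theta_j$. The angle between $v$ and the true direction $w$ in the $\Sigma$ inner product is $\angle(v)$. Constants $c,C$ may change from line to line. Limits are taken as $n\to\infty$ and are uniform over the stated models and over $j$.

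### 2.2 Model settings

We observe $n$ independent copies of $(x,y)$, where

$$
x\sim N(0,\Sigma),\qquad y=\operatorname{sign}(x^Tw+t\Lambda),\qquad \|w\|_\Sigma=1,\quad t\ge0, \tag{2}
$$

and $\Lambda$ is independent of $x$. For $t>0$ this is logistic regression with $\beta=w/t$ and signal strength $\|\beta\|_\Sigma=1/t$. For $t=0$ it is one-bit compressed sensing. Define

$$
a_j=\frac{w_j}{\sqrt{\Theta_{jj}}},\qquad \zeta_j=\frac{\Theta_j}{\sqrt{\Theta_{jj}}},\qquad L=\log\frac ps,\qquad \varepsilon=\frac{sL}n,\qquad \nu=t+\varepsilon .
$$

The variable $\zeta_j^Tx$ is the standardized residual of $x_j$ on $x_{-j}$. It is standard normal, is independent of $x_{-j}$, and has covariance $a_j$ with $x^Tw$. Lemma A.1 shows that $\sigma_*^2\asymp\nu/n$.

### 2.3 Regularity conditions and the pilot estimator

- **(C1)** The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and $\|w\|_0\le s$ for a known $s$.
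- **(C2)** $s\to\infty$, $s\le p^\vartheta$ for a fixed $\vartheta<1$, $\log n=O(\log p)$, and $\nu\to0$.
- **(C3)** We have estimates $\hat\zeta_j$ and a number $\Delta=o(\sqrt{\log p/(n\nu)})$ such that $\mathcal E=\{\max_j\|\hat\zeta_j-\zeta_j\|_1\le\Delta\}$ has probability tending to one.

**Remark 1.** For known $\Sigma$, (C3) holds with $\Delta=0$. Suppose instead that the columns of $\Theta$ have at most $r_0$ nonzero entries and $\ell_1$ norm at most $M_0$. CLIME (Cai et al., 2011) has entrywise error $O(M_0^2\sqrt{\log p/n})$ and columnwise $\ell_1$ error $O(r_0M_0^2\sqrt{\log p/n})$ with probability tending to one. Thus (C3) holds if $r_0M_0^2=o(\nu^{-1/2})$. No sparsity of the inverse Fisher information is needed.

Choose integers $\omega\ge4$ with $\omega\to\infty$ and, eventually, $\omega\le\log\log\min(s,1/\nu)$. Any known bound $t\le\bar t_n\to0$ allows this choice, and the procedures of Sections 2 and 3 need no other knowledge of $t$. Let $\mathcal R=\{2^{-l}:0\le l\le\log_2n\}$.

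**Pilot estimator for coordinate $j$.** Take a training sample of size $n(1-O(1/\omega))$. Split it into $D_0$ and $D_2$, each of size $\lfloor n/\omega\rfloor$, and the remainder $D_1$. All vectors below have $v_j=0$, so column $j$ is never used.

1. Let $\tilde v$ minimize the number of misclassifications on $D_0$ among $s$-sparse vectors with $\|v\|_2=1$.

2. For each $r\in\mathcal R$, let $\mathcal N_r$ be a smallest Euclidean $\omega^{-10}r$-net, contained in the set it covers, of
$$\{(v,t'):\ \|v\|_0\le s,\ v_j=0,\ \|v-\tilde v\|_2\le\omega^2r,\ 0\le t'\le\omega r\}.$$
For $\psi=(v,t')$ and $\delta=\omega^{-5}$, put
$$f_\psi(y|x)=\delta+(1-2\delta)\,P\{\operatorname{sign}(x^Tv+t'\Lambda)=y\mid x\}.$$
Let $I_i=1\{|x_i^T\tilde v|\le\omega^3r\}$. Passing through $D_1$ in order, draw $\psi_i=(v_i,t_i')$ from the distribution $\Pi_i(\psi)\propto\prod_{l<i}f_\psi(y_l|x_l)^{I_l}$ on $\mathcal N_r$.

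3. Consider all linear spans of $\tilde v$ and at most $\omega^{21}$ of the drawn vectors. Let $\hat v$ minimize the number of misclassifications on $D_2$ among Euclidean unit vectors in these spans.

**Theorem 1.** *Under (C1) and (C2), the following hold with probability $1-O(\omega^{-2})$.*

*(a) $\angle(\hat v)\le C\omega(\nu+|w_j|)$.*

*(b) If $|w_j|\le\nu s^{-1/4}$, then $\angle(\hat v)\le\gamma_*+o(\nu)$.*

## 3 Multiple Testing Procedures

### 3.1 Problem formulation

A procedure reports a set $\hat S$ and a sign for each of its elements. A report is false if $w_j=0$ or the sign is wrong. With $V$ the number of false reports, the criteria of Cui et al. (2021) are

$$
\mathrm{FDR}_d=E\frac{V}{|\hat S|\vee1},\qquad \mathrm{FDV}_d=EV,\qquad \mathrm{FWER}_d=P(V\ge1).
$$

We do not require every nonzero coefficient to be large.

**Definition 1.** Let $S(a)=\{j:|a_j|\ge a\}$. For $1\le k\le s$, set

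$$
\mathrm{Power}_d(a,k)=\inf\ \min_{j\in S(a)}P(j\text{ is reported with the correct sign}),
$$

where the infimum is over the models under consideration, at the given $t$, with $|S(a)|\ge k$.

### 3.2 The procedures for directional FDR and FDV control

Split the data into $\omega$ folds of nearly equal size. Fix $j$. For each observation $i$, let $\hat v$ be the pilot for coordinate $j$ trained on the other folds, and call $y_ix_i^T\hat v$ the margin of $i$.

For $r\in\mathcal R$, cut the real line at the points $lr/\omega$ with integer $|l|\le\omega^2$. Group the observations by fold and margin interval. This gives $B=\omega(2\omega^2+2)$ bins. Let $\mathcal K_r$ be the nonnegative vectors in $\mathbb R^n$ that are constant on bins. With $G(\kappa)=\sum_i\kappa_iy_ix_i$, define

$$
T_j^\pm=\max_{r\in\mathcal R}\ \sup_{\kappa\in\mathcal K_r}\Big\{\pm2\hat\zeta_j^TG(\kappa)-2\Delta\|G(\kappa)\|_\infty-\|\kappa\|_2^2\Big\}. \tag{3}
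$$

Set $P_j^\pm=\min\{1,|\mathcal R|\,\bar\chi_B(T_j^\pm)\}$, where $\bar\chi_B$ is the upper tail function of the $\chi^2_B$ law. Replace the larger of $P_j^+$ and $P_j^-$ by 1, breaking ties arbitrarily. Rejecting $P_j^\pm$ means reporting $j$ with sign $\pm$.

**FDV and FWER procedure.** Reject every $P_j^\pm\le\alpha/(2p)$.

**FDR procedure.** Apply the step-up rule of Benjamini and Yekutieli (2001) to the $2p$ values. Its $l$th critical value is $l\alpha/(2p\sum_{i\le2p}i^{-1})$.

**Theorem 2.** *Consider any model (2) with nonsingular $\Sigma$, and let $\alpha'=\alpha(1-\|w\|_0/(2p))$. The respective procedures satisfy*

$$
\mathrm{FDR}_d\le\alpha'+P(\mathcal E^c),\qquad \mathrm{FWER}_d\le\alpha'+P(\mathcal E^c),\qquad \mathrm{FDV}_d\le\alpha'+pP(\mathcal E^c).
$$

Validity therefore does not depend on the sparsity bound being correct.

**Theorem 3.** *Assume (C1)–(C3) and fix $\alpha,\eta>0$. The FDV and FWER procedure satisfies*

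$$\mathrm{Power}_d\big((1+\eta)\sigma_*\sqrt{2\log p},\,1\big)\to1 .$$

*For every sequence $1\le k\le s$, the FDR procedure satisfies*

$$\mathrm{Power}_d\big((1+\eta)\sigma_*\sqrt{2\log(p/k)},\,k\big)\to1 .$$

### 3.3 The lower bound

**Theorem 4.** *Assume (C2) with $\vartheta<1/2$. Let $\Sigma=I$ and $t$ be known, let $1\le k=o(s)$, and fix $\eta\in(0,1)$. Consider any procedure whose error criterion is at most $\alpha+o(1)$ uniformly over $s$-sparse unit vectors $w$.*

*(a) For $\mathrm{FWER}_d$, $\ \limsup\mathrm{Power}_d\big((1-\eta)\sigma_*\sqrt{2\log p},\,k\big)\le\alpha$. For $\mathrm{FDV}_d$, this power tends to zero.*

*(b) For $\mathrm{FDR}_d$, $\ \limsup\mathrm{Power}_d\big((1-\eta)\sigma_*\sqrt{2\log(p/s)},\,k\big)\le\alpha$.*

Under these conditions $\sigma_*\sqrt{2\log p}$ is the exact first-order boundary for FWER and FDV. The FDR bounds match when $\log(p/k)\sim\log(p/s)$. Examples are $k\asymp s/\log s$, and any $k=o(s)$ when $\log s=o(\log p)$. The boundary is minimax over design classes that satisfy (C1) and (C3) and contain the identity. We do not claim optimality for each correlated design, or a sharp constant for $k\asymp s$.

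## 4 Explicit Boundaries and Computation

For $\Sigma=I$ and $t>0$, the inverse Fisher information of a null coordinate, on the scale of $w$, is asymptotic to $\sigma_F^2=1/\{n\mathcal I(t,0)\}=\sqrt{2\pi}\,t/n$.

**Corollary 1.** *Under (C2):*

*(a) $\sigma_*/\sigma_F\to1$ if and only if $\varepsilon/t\to0$, that is, $\|\beta\|_\Sigma\,s\log(p/s)=o(n)$.*

*(b) If $t/\varepsilon\to0$, then*

$$\sigma_*\sim\frac{\sqrt{s\log(p/s)}}{c_0\,n},\qquad c_0=\phi_0\int h(\Phi)\approx0.72 .$$

Once $\|\beta\|_\Sigma$ is much larger than $n/(s\log p)$, a stronger signal no longer lowers the boundary for $w_j$. In the setting of Theorem 4, power calculations based on Fisher information then understate the required coefficient size by an unbounded factor.

The pilot of Section 2 takes exponential time. The order of the boundary can be reached by a sample-splitting form of binary iterative hard thresholding (Jacques et al., 2013; Matsumoto and Mazumdar, 2025), analysed coordinatewise.

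**Proposition 1.** *Assume (C1) and (C2), with $\Sigma$ and $t$ known. There is a polynomial-time procedure that, with probability $1-o(1/p)$, makes no false report and reports every $j$ with $|a_j|\ge C\sigma_*\sqrt{\log p}$.*

Whether the sharp constant is attainable in polynomial time remains open, as does the boundary for non-Gaussian designs.

---

# Supplementary Materials

Under (C2), $L\asymp\log p$. Every fixed power of $\omega$ is $o(\log s)$ and $o(1/\nu)$.

## A Some useful lemmas

We use Gebelein's (1941) inequality: if $(Z,Z')$ is bivariate normal with correlation $\rho$, then any square-integrable functions of $Z$ and of $Z'$ have correlation at most $|\rho|$ in absolute value.

**Lemma A.1.** *Write $F=F_{t,\gamma}$, $\bar F=\min(F,1-F)$ and $\tau=t+\gamma>0$.*

*(i) $\bar F(u)\le Ce^{-c|u|/\tau}$, and $F'\le C_q\bar F^{1-q}/\tau$ for every $q\in(0,1)$.*

*(ii) Away from the origin, $\mathcal H$ and $\mathcal I$ are positive, continuous and homogeneous of degrees $1$ and $-1$. Moreover $\partial\mathcal H/\partial(\gamma^2)=\mathcal I/2$. The function $\mathcal I$ is nonincreasing in $\gamma$, and $\mathcal I(t,\gamma)<\mathcal I(t,0)$ for $t,\gamma>0$. Hence $\mathcal H$ is strictly increasing and concave in $\gamma^2$, $t+\gamma_*\asymp\nu$, and $\sigma_*^2\asymp\nu/n$.*

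*(iii) For continuous, compactly supported $\kappa\ge0$, the function*
$$J(\kappa;t,\gamma)=2\phi_0\Big\{2E\kappa(t\Lambda+\gamma N)-\int\kappa^2F\Big\}$$
*is continuous on $[0,\infty)^2$. Its supremum over $\kappa$ is $\mathcal I(t,\gamma)$, with value $\infty$ at the origin.*

*(iv) If $u\sim N(0,1-\gamma^2)$, then uniformly as $\tau\to0$,*
$$Eh(F(u))\sim\mathcal H(t,\gamma),\qquad E\frac{F'(u)^2}{F(u)(1-F(u))}\sim\mathcal I(t,\gamma).$$

**Proof.** The tail bound is immediate. The density bound holds for the logistic and normal laws. Apply it to whichever component has scale at least $\tau/2$, and average over the other component by Jensen's inequality.

By (i) with $q=1/4$, both integrands are at most $Ce^{-c|u|}$ when $\tau=1$. Scaling and dominated convergence give homogeneity, continuity and (iv).

The heat equation $\partial F/\partial(\gamma^2)=F''/2$ and integration by parts give the derivative of $\mathcal H$. The boundary term $h'(F)F'$ vanishes by (i). By symmetry, $\mathcal I=2\phi_0\int(F')^2/F$. The map $(a,b)\mapsto a^2/b$ is convex, so convolution cannot increase this integral. It strictly decreases it from $\gamma=0$, because $F'/F$ is not constant.

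For (iii), maximize pointwise at $\kappa=F'/F$ and truncate. At the origin, use tall narrow bumps. Continuity of $J$ follows from weak continuity of the law of $t\Lambda+\gamma N$. ∎

We also use a consequence of compactness. Let $A(t,\gamma)$ be continuous, homogeneous of degree one and strictly increasing in $\gamma$, with $A\asymp t+\gamma$. If $t,\gamma_2=O(\nu)$, then

$$
A(t,\gamma_1)\le A(t,\gamma_2)+o(\nu)\quad\Longrightarrow\quad\gamma_1\le\gamma_2+o(\nu). \tag{A.1}
$$

To see this, divide by $\nu$ and pass to convergent subsequences. Both $\mathcal H$ and $E|t\Lambda+\gamma N|$ qualify.

**Lemma A.2.** *Let $g=g'+b^2$ with $g'\ge0$ and $b>0$, and let $\tau=t+\sqrt g\to0$. Take independent $u\sim N(0,1-g)$ and $z\sim N(0,1)$, and let $y=\operatorname{sign}(u+bz+\sqrt{g'}N+t\Lambda)$. Put*
$$W=\log\frac{F_{t,\sqrt{g'}}(y(u+bz))}{F_{t,\sqrt g}(yu)}.$$

*(i) $Ee^{\lambda W}\le1+C_\lambda b^2/\tau$ for each $\lambda\in(0,1)$.*

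*(ii) $EW\sim\mathcal H(t,\sqrt g)-\mathcal H(t,\sqrt{g'})$ uniformly, and $E[W^2e^{W_+/4}]\le Cb^2/\tau$.*

**Proof.** Let $(B_v)$ be a Brownian motion. Given $u$, the process $M_v=F_{t,\sqrt{g-v}}(u+B_v)$, $0\le v\le b^2$, is a bounded martingale with diffusion coefficient $F'_{t,\sqrt{g-v}}(u+B_v)$. By symmetry in $y$,

$$Ee^{\lambda W}-1=2E\big[(M_{b^2}^{1+\lambda}-M_0^{1+\lambda})/M_0^\lambda\big].$$

We claim that

$$E[M_{b^2}^{1+\lambda}\mid u]-M_0^{1+\lambda}\le C_\lambda(b/\tau)^2M_0(1-M_0).$$

For $b>\tau/2$ this follows from $M^{1+\lambda}\le M$. For $b\le\tau/2$ we have $t+\sqrt{g-v}\ge\tau/2$. Lemma A.1(i) with $q=\lambda/2$ then bounds the Itô drift of $M_v^{1+\lambda}$ by $C_\lambda\tau^{-2}M_v(1-M_v)$, whose conditional mean is at most $C_\lambda\tau^{-2}M_0(1-M_0)$. This proves the claim. Since $E[M_0^{1-\lambda}(1-M_0)]\le C_\lambda\tau$, (i) follows.

Next, $EW=Eh(M_0)-Eh(M_{b^2})$. By Itô's formula and Lemma A.1(iv), this is $(1+o(1))\frac12\int_{g'}^g\mathcal I(t,\sqrt v)\,dv$.

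Finally, $R=e^W$ is the likelihood ratio with respect to the law that makes $z$ independent of $(u,y)$. For $R\ge0$,

$$R(\log R)^2\max(1,R)^{1/4}\le C\{R^{3/2}-1-\tfrac32(R-1)\}.$$

Take expectations under that law and use (i) with $\lambda=1/2$. ∎

Let $\operatorname{err}(v)=P\{y\ne\operatorname{sign}(x^Tv)\}$. The next lemma follows from the relative deviation inequalities in Boucheron et al. (2005, Theorem 5.1) and Sauer's lemma.

**Lemma A.3.** *Minimize the empirical error on $n_0$ observations over a union of $N_0$ subspaces of dimension at most $d_0$. Let $e$ be the infimum of the error over this union, and let $q=\{\log N_0+d_0\log(2n_0+1)+\log(8p)\}/n_0$. With probability at least $1-1/p$, the minimizer has error at most $e+C(\sqrt{eq}+q)$.*

## B Proof of Theorem 1

Projections and distances refer to the $\Sigma$ inner product unless marked otherwise.

**Step 1: the crude bound.** We have $|\operatorname{err}(v)-\angle(v)/\pi|\le\operatorname{err}(w)\le Ct$. If $\theta=\angle(v)\to0$, conditioning on the noise gives

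$$
\operatorname{err}(v)=E\Phi\Big(\frac{|t\Lambda+N\sin\theta|}{\cos\theta}\Big)-\frac12\sim\phi_0E|t\Lambda+\theta N|. \tag{B.1}
$$

Part (a) is trivial if $|w_j|$ exceeds a small constant. Otherwise $\bar w=w-w_je_j$ is an admissible direction with $\angle(\bar w)\le C|w_j|$. On $D_0$, Lemma A.3 has $q\le C\omega\varepsilon$, so $\angle(\tilde v)\le C\omega(\nu+|w_j|)$. On $D_2$ it has

$$q\le C\omega^{22}\log p/n=o(\nu). \tag{B.2}$$

Since $\tilde v$ is a candidate on $D_2$, (a) follows.

For (b), condition on $D_0$ and suppose $\angle(\tilde v)\le C\omega\nu$. Fix $r\in\mathcal R$ with $\nu\le r<2\nu$. Index $D_1$ by $i\le n_1$, where $n_1\sim n$. Note that $P(I_i=1)\le C\omega^3\nu$.

**Step 2: the mixture predicts almost as well as the truth.** Write $f(y|x)$ for the true conditional probability, and $q^\delta=\delta+(1-2\delta)q$ for any probability $q$. Let $c_1=\|\tilde v\|_\Sigma\asymp1$. The point $c_1(\bar w,t)$ lies in the set covered by $\mathcal N_r$. Since $|w_j|\le\nu s^{-1/4}$, some $\psi^\circ\in\mathcal N_r$ is within $C\omega^{-10}\nu$ of $c_1(w,t)$.

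Couple the two models through the same $x$ and $\Lambda$, and put $A=x^Tw+t\Lambda$. After division by $c_1$, the perturbation of $A$ has the form $e_0A+A'$. Here $e_0=o(1)$, the pair $(A',\Lambda)$ is independent of $x^Tw$, and $E|A'|\le C\omega^{-10}\nu$. The signs differ only if $|A|\le2|A'|$, which has probability at most $CE|A'|$. Therefore

$$E|\log f_{\psi^\circ}-\log f^\delta|\le C\omega^{-10}\nu/\delta=C\omega^{-5}\nu .$$

A volume bound gives $\log|\mathcal N_r|\le sL+Cs\log\omega=n\varepsilon+o(n\nu)$. With $\bar f_i=\int f_\psi\,d\Pi_i$, telescoping gives

$$\prod_i\bar f_i(y_i|x_i)^{I_i}=|\mathcal N_r|^{-1}\sum_\psi\prod_if_\psi(y_i|x_i)^{I_i}.$$

Keep the term $\psi^\circ$ and apply Markov's inequality. With probability $1-O(\omega^{-2})$,

$$
\sum_iI_i\log\frac{f^\delta}{\bar f_i}(y_i|x_i)\le n\varepsilon+o(n\nu). \tag{B.3}
$$

**Step 3: a growing subspace.** This construction depends on $w$ and is used only in the analysis. Start with $V_1=\operatorname{span}(\tilde v)$, and let $d_i=\operatorname{dist}(w,V_i)$. Call $v$ *useful at time $i$* if $d_i>\nu/\omega$ and the components of $v$ and $w$ orthogonal to $V_i$ have absolute correlation greater than $\rho=\omega^{-10}$. A zero component has correlation zero. Obtain $V_{i+1}$ by adjoining the draw $v_i$ if it is useful, and set $V_{i+1}=V_i$ otherwise.

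Each useful draw multiplies $d_i^2$ by at most $1-\rho^2$. Since $d_1\le C\omega\nu$, there are at most $1+\rho^{-2}\log(C\omega^4)\le\omega^{21}$ useful draws. Thus $V_{n_1}$ is one of the spans searched by the estimator. Also, $b_i=\Pi_i(\text{useful at time }i)$ satisfies

$$E\sum_ib_i\le\omega^{21}. \tag{B.4}$$

We show that $d=d_{n_1}\le\gamma_*+o(\nu)$. Only the event $d>\nu/\omega$ needs attention.

**Step 4: the mixture predicts little better than the subspace.** Condition on the observations and draws before time $i$, and suppose $d_i>\nu/\omega$. Let $\mathcal G_i=\sigma(x_i^Tv:v\in V_i)$ and $q_i(y)=E[f(y|x_i)\mid\mathcal G_i]$. The indicator $I_i$ is $\mathcal G_i$-measurable.

Given $\mathcal G_i$, each of $f$ and $f_\psi$ is a function of one Gaussian residual. If the vector of $\psi$ is not useful, Gebelein's inequality gives

$$
E\Big[\frac{f_\psi(y_i|x_i)}{q_i^\delta(y_i)}\,\Big|\,\mathcal G_i\Big]
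\le\sum_{y=\pm1}\frac{q_i(y)E[f_\psi(y|x_i)\mid\mathcal G_i]+\rho}{q_i^\delta(y)}
\le\frac1{1-2\delta}+\frac{2\rho}\delta .
$$

For a useful vector the ratio is at most $1/\delta$. Hence the mean of $(\bar f_i/q_i^\delta)^{I_i}$ given the past is at most $\exp(C\omega^{-2}\nu+\omega^5b_i)$.

Divide each factor by this bound. The product, stopped when $d_i\le\nu/\omega$, is a nonnegative supermartingale. Apply Markov's inequality to it and to (B.4). Outside an event of probability $O(\omega^{-2})$, the event $d>\nu/\omega$ implies $\sum_iI_i\log(\bar f_i/q_i^\delta)\le o(n\nu)$. With (B.3),

$$
\sum_iI_i\log\frac{f^\delta(y_i|x_i)}{q_i^\delta(y_i)}\le n\varepsilon+o(n\nu). \tag{B.5}
$$

**Step 5: from prediction to distance.** The summands in (B.5) have conditional variance at most $C\omega^3\nu\log^2(1/\delta)$. By Chebyshev's inequality, with probability $1-O(\omega^{-2})$ the sum is within $n\nu/\omega$ of the sum of its conditional means.

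The cross entropy of $q$ against $q^\delta$ lies between $h(q)$ and $h(q)-\log(1-2\delta)$. So the $i$th conditional mean is at least

$$E[I_ih(q_i)]-Eh(f)-C\omega^3\nu\delta ,$$

with expectations taken given the past.

Here $q_i(1)=F_{t,d_i}(u)$, where $u=x_i^TP_{V_i}w\sim N(0,1-d_i^2)$. Write $u=\tilde u\cos\angle(\tilde v)+u''$ with $\tilde u=x_i^T\tilde v/c_1$. Then $u''$ is independent of $\tilde u$ and has standard deviation at most $C\omega\nu$. Lemma A.1(i) gives $h(q_i)\le Ce^{-c|u|/(\omega\nu)}$, and therefore

$$E[(1-I_i)h(q_i)]\le C\omega\nu e^{-c\omega^2}=o(\nu).$$

By Lemma A.1(iv) and $d_i\ge d$, every conditional mean is at least $(1-o(1))\mathcal H(t,d)-\mathcal H(t,0)-o(\nu)$. Thus (B.5) gives $\mathcal H(t,d)\le\mathcal H(t,\gamma_*)+o(\nu)$, and (A.1) gives $d\le\gamma_*+o(\nu)$.

**Step 6: selection.** The candidate $P_{V_{n_1}}w$ has angle $\arcsin d$ and error $O(\nu)$. By Lemma A.3 and (B.2), the error of $\hat v$ exceeds its error by at most $o(\nu)$. Part (a) shows that $\angle(\hat v)\to0$. Now (B.1) and (A.1) give $\angle(\hat v)\le d+o(\nu)$. ∎

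## C Proofs of Theorems 2 and 3

Fix $j$ and write $z_i=\zeta_j^Tx_i$.

### C.1 Proof of Theorem 2

We have $x_i^Tw=\mu_i+a_jz_i$, where $\mu_i$ depends only on $x_{i,-j}$. Condition on $X_{-j}$, the responses and the randomization of the pilots. This fixes the bins. The variables $y_iz_i$ are then independent, with densities proportional to $\phi(z)F_{t,0}(y_i\mu_i+a_jz)$. If $a_j\le0$, the second factor is nonincreasing, so each variable is stochastically smaller than $N(0,1)$.

Consider the oracle version of (3), with $\hat\zeta_j=\zeta_j$ and $\Delta=0$. At one scale, the statistic for sign $+$ equals

$$\sum_{\text{nonempty bins }b}\Big(|b|^{-1/2}\sum_{i\in b}y_iz_i\Big)_+^2 .$$

It is therefore stochastically smaller than $\chi_B^2$. A union bound over scales shows that the oracle $P_j^+$ is a valid p-value for $w_j\le0$. Likewise the oracle $P_j^-$ is valid for $w_j\ge0$.

On $\mathcal E$, the actual p-values are at least the oracle ones, by Hölder's inequality. So the maximum of the actual and oracle values is valid, and it equals the actual value on $\mathcal E$. Exactly $2p-\|w\|_0$ of the $2p$ one-sided nulls are true. Summing rejection probabilities proves the FDV and FWER bounds. Under arbitrary dependence, the Benjamini–Yekutieli rule has FDR at most $\alpha$ times the proportion of true nulls, which proves the FDR bound. ∎

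### C.2 Proof of Theorem 3

Let $L\le\ell\le\log p$ and, by symmetry, suppose $a=a_j\ge(1+\eta)\sigma_*\sqrt{2\ell}$. We first prove

$$P\{T_j^+\ge2(1+\eta)\ell\}\to1. \tag{C.1}$$

The conclusions of Theorem 1 hold for all $\omega$ pilots with probability tending to one. On $\mathcal E$, every admissible weight vector gives

$$
T_j^+\ge\sum_iY_i-4\Delta\|G(\kappa)\|_\infty,\qquad Y_i=2\kappa_iy_iz_i-\kappa_i^2. \tag{C.2}
$$

Work in one fold, conditionally on its pilot. Put $\theta=\angle(\hat v)$, $u=x^T\hat v/\|\hat v\|_\Sigma$ and $F=F_{t,\sin\theta}$. Since $\hat v_j=0$, $z$ is independent of $u$, and $\sin\theta\ge a>0$. Gaussian integration by parts gives $E[z1\{y=1\}\mid u]=aF'(u\cos\theta)$. For any bounded function $K$, it follows that

$$
E[yzK(yu)]=2a\int K(u)F'(u\cos\theta)\phi(u)\,du,\qquad 
EK(yu)^2=2\int K(u)^2F(u\cos\theta)\phi(u)\,du. \tag{C.3}
$$

*Case 1: $|w_j|\le\nu s^{-1/4}$.* Take $r\in[\nu,2\nu)$ and fix a small $\eta'>0$. The points $(t/\nu,\gamma/\nu)$ with $0\le\gamma\le\gamma_*$, as $t/\nu$ ranges over $[0,1]$, form a compact set. The quantity $\nu\mathcal I(t,\gamma_*)$ is a positive continuous function of $t/\nu$. By Lemma A.1(ii)–(iii), there is a finite family of functions such that, at each point of a neighbourhood of this set, some member $\kappa$ has $J\ge(1-\eta')\nu\mathcal I(t,\gamma_*)$.

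By Theorem 1(b), $(t/\nu,\sin\theta/\nu)$ eventually lies in that neighbourhood. Use the weight $(a/\nu)\kappa(yu/\nu)$, rounded to be constant on bins. The rounding changes $\kappa$ uniformly by $o(1)$, since the bins have width $o(\nu)$ and cover its support. By (C.3),

$$EY_i=\frac{a^2}\nu\{J(\kappa;t/\nu,\sin\theta/\nu)+o(1)\}\ge(1-2\eta')a^2\mathcal I(t,\gamma_*).$$

The sum of these means over all folds is at least $2(1-2\eta')(1+\eta)^2\ell$.

*Case 2: $|w_j|>\nu s^{-1/4}$.* Put $\nu_j=\nu+|w_j|$. If $\omega^2\nu_j\le1$, take $r\in\mathcal R$ with $r\asymp\omega^2\nu_j$ and use the weight $(c'a/r)1\{|x^T\hat v|\le r\}$. Theorem 1(a) gives $t+\theta=o(r)$. For a small constant $c'$, (C.3) then gives $EY_i\ge ca^2/r$.

If $\omega^2\nu_j>1$, take $r=1$ and the constant weight $c'a$. Since $E[yz]=aE[yx^Tw]\ge ca$, the same bound holds. In both situations,

$$\frac{na^2}r\ge\frac{c\,n\nu}{\omega^2\sqrt s}\ge\frac{c\sqrt s\,L}{\omega^2}\gg\log p .$$

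*Fluctuations.* In both cases $EY_i\ge ca^2/r$, $\operatorname{Var}Y_i\le Ca^2/r$ and $na^2/r\ge c\log p$. Apply Chebyshev's inequality in each fold, conditionally on its pilot, and take a union bound. With probability $1-O(\omega^2/\log p)-o(1)$, every fold sum is at least $1-\eta'$ times its conditional mean.

*The correction in (C.2).* The weights are at most $Ca/r$. They vanish outside an event $A=\{|u|\le Cr\}$, where we take $A$ to be the whole space for constant weights. For each coordinate $l$, $E\exp(|x_l|1_A)\le1+Cr$. Chernoff's bound in each fold gives, with probability tending to one,

$$\|G(\kappa)\|_\infty\le C(a/r)(nr+\omega\log p)\le Cna .$$

Relative to $na^2/r$, the correction is $O(\Delta r/a)$. In Case 1 this is $O(\Delta\sqrt{n\nu/\log p})=o(1)$. In Case 2 it is $O(\Delta\omega^2s^{1/4})=o(1)$, because (C3) implies $\Delta=o(s^{-1/2})$. Choosing $\eta'$ small proves (C.1).

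Since $B=o(\ell)$ and $\log|\mathcal R|=o(\ell)$, the chi-square Chernoff bound gives $P_j^+\le e^{-(1+\eta/2)\ell}$ with probability tending to one. By validity, $P_j^-$ exceeds this value with probability tending to one, so the correct sign is retained. Taking $\ell=\log p$ proves the first assertion.

For the second, take $\ell=\log(p/k)$. By Markov's inequality, with probability tending to one at least $k/2$ signals have p-values at most $(k/p)p^{-c}$. This is below the critical value of rank $\lceil k/2\rceil$. The step-up rule therefore rejects every p-value that small. ∎

## D Proof of Theorem 4

### D.1 A hidden block

A *hidden block* with parameters $(m,M,g)$ consists of $m$ cells, each containing $M$ independent standard normal covariates. One coordinate is chosen uniformly in each cell and given coefficient $\sqrt{g/m}$.

Suppose the linear predictor is the contribution of this block plus an observed independent $u\sim N(0,1-g)$. Let $\bar P$ be the law of $n$ observations, averaged over the choices. Let $Q$ be the law in which the block's contribution is replaced by unobserved $N(0,g)$ noise, with its covariates still observed.

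**Lemma D.1.** *Let $W_l$ be the variable of Lemma A.2 with $b^2=gl/m$, and let $W_0=0$. For $0<\lambda<1$,*

$$\mathrm{KL}(\bar P\|Q)\le\frac1\lambda\log\sum_{l=0}^m\binom mlM^{-\lambda l}\big(Ee^{\lambda W_l}\big)^n .$$

**Proof.** The ratio $d\bar P/dQ$ is the average of the likelihood ratios of the $M^m$ choices. Condition on the true choice, its columns, $u$ and the responses. Consider a choice that agrees with the truth exactly on a set $A$ of cells. Its other columns are independent of the conditioning. Its likelihood ratio thus has conditional mean $e^{S_A}$, where $S_A$ is a sum of $n$ independent copies of $W_{|A|}$. There are at most $M^{m-|A|}$ such choices. Jensen's inequality gives

$$\mathrm{KL}(\bar P\|Q)\le E\log\sum_AM^{-|A|}e^{S_A}.$$

Now use $(\sum c_A)^\lambda\le\sum c_A^\lambda$ and Jensen's inequality again. ∎

### D.2 Completing the proof

Let $a=(1-\eta)\sigma_*\sqrt{2\ell}$, with $\ell=\log p$ in (a) and $\ell=L$ in (b). Then $a^2\asymp\nu\varepsilon/s$. By passing to subsequences, assume that $\varepsilon/\nu$ converges. We first treat a positive limit, so that $n\nu\asymp sL$.

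**The prior.** For small $\eta'>0$, define $\gamma$ by $\mathcal H(t,\gamma)-\mathcal H(t,0)=(1-2\eta')\varepsilon$. By compactness, we can fix $\eta'$ so that

$$(1-\eta)^2\,\mathcal I(t,\gamma)/\mathcal I(t,\gamma_*)\le(1-\eta)^{3/2}. \tag{D.1}$$

Put $s_1=\lfloor(1-2\eta')s\rfloor$, $s_2=\lfloor\eta's\rfloor$ and $M=\lfloor p/(4s)\rfloor$. Use four disjoint groups of coordinates:

- a hidden block with parameters $(s_1,M,\gamma^2)$;
- a hidden block with parameters $(s_2,M,g_2)$, where $g_2\le\bar g=(c_2\eta'\varepsilon)^2$ is chosen below;
- a set of $\lfloor p/4\rfloor$ coordinates, of which $k$ chosen uniformly have coefficient $a$;
- one coordinate whose coefficient makes $\|w\|_2=1$.

For large $n$ this defines an $s$-sparse unit vector.

**Step 1: the second block is indistinguishable from noise.** Fix all other coefficients. Since $\vartheta<1/2$, there are $\lambda<1$ and $c_3>0$ with $sM^{-\lambda}\le p^{-c_3}$. If $c_2$ is small enough, Lemma A.2(i) gives

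$$(Ee^{\lambda W_l})^n\le\exp(C_\lambda nl\sqrt{g_2}/s_2)\le p^{c_3l/2}.$$

Lemma D.1 bounds the divergence by $\lambda^{-1}p^{-c_3/2}$. By Pinsker's inequality, we may replace this block by unobserved $N(0,g_2)$ noise at a cost $o(1)$ in total variation.

**Step 2: the first block is close to noise on the scale $sL$.** For $\lambda\le1/4$, Lemma A.2(ii) and Taylor's theorem give

$$\log Ee^{\lambda W_l}\le\lambda EW_l+C\lambda^2\nu,$$

with $C$ independent of $\lambda$. By concavity of $\mathcal H$ in $\gamma^2$,

$$nEW_l\le(1+o(1))\frac l{s_1}(1-2\eta')n\varepsilon\le l\log M+o(sL).$$

Lemma D.1 with $\lambda=L^{-1/2}$ bounds the divergence by

$$\lambda^{-1}s\log2+C\lambda n\nu+o(sL)=o(sL). \tag{D.2}$$

**Step 3: dividing the divergence.** In the experiment for the first block, add unobserved Gaussian noise of variance $v$ under both $\bar P$ and $Q$, and reduce the variance of $u$ by $v$. Call the resulting divergence $D(v)$. By (D.2), $D(0)=o(sL)$.

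Write $u=u'+az$ with $u'$ and $z\sim N(0,1)$ independent. Observing both $u'$ and $z$ leaves the divergence equal to $D(v)$. Discarding $z$ then changes it to $D(v+a^2)$. Let $\mathbf z$ be the column of $n$ values of $z$. Let $O$ consist of all values of $u'$, the first block's covariates and the responses. The chain rule gives

$$D(v)-D(v+a^2)=E_{\bar P}\log\frac{\bar P(\mathbf z\mid O)}{Q(\mathbf z\mid O)}\ge0 .$$

The interval $(0,\bar g]$ contains at least $cs$ multiples of $a^2$, and the corresponding differences sum to at most $D(0)$. We can therefore choose one such multiple as $g_2$ so that

$$E_{\bar P}\log\frac{\bar P(\mathbf z\mid O)}{Q(\mathbf z\mid O)}=o(L)\quad\text{at }v=g_2. \tag{D.3}$$

The negative part of this log ratio has mean at most one. So the log ratio is $o_P(L)$.

**Step 4: locating one signal.** Choose one of the $k$ planted coordinates uniformly, call it $j_*$, and reveal the other $k-1$. Then $j_*$ is uniform on a known set $\mathcal J$ of size at least $p/5$. Let $u'$ be the contribution of the revealed coordinates and the normalizing coordinate.

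After the replacement in Step 1, let $P_j$ be the law of the data given $j_*=j$. Let $P_0$ be the law in which $ax_j$ is also replaced by unobserved noise. This law does not depend on $j$. With $\mathbf z$ equal to column $j$,

$$\log\frac{dP_j}{dP_0}=\sum_{i=1}^nW^{(i)}+\log\frac{\bar P(\mathbf z\mid O)}{Q(\mathbf z\mid O)} .$$

Here $W^{(i)}$ is the variable of Lemma A.2 with $b=a$ and $g'=\gamma^2+g_2$. It depends only on $(u_i',z_i,y_i)$. These triples have the same product law for every choice in the first block, so the $W^{(i)}$ are independent under $P_j$.

By Lemma A.2(ii) and the monotonicity of $\mathcal I$, their sum has mean at most $(1+o(1))na^2\mathcal I(t,\gamma)/2$ and variance $O(\log p)$. Together with (D.1) and (D.3), this gives

$$P_j\{dP_j/dP_0>e^{(1-\eta)\ell}\}\to0 .$$

For any $R$, a change of measure now yields

$$
\frac1{|\mathcal J|}\sum_{j\in\mathcal J}P_j\{j\in\hat S,\ |\hat S\cap\mathcal J|\le R\}\le o(1)+\frac{5Re^{(1-\eta)\ell}}p. \tag{D.4}
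$$

By Step 1, the same bound holds under the original prior.

Take $R=\log p$ in (a) and $R=s\log p$ in (b). The right side of (D.4) then tends to zero. It remains to bound the probability that $|\hat S\cap\mathcal J|>R$.

In (a), this event forces at least $\log p-1$ false reports. Its probability is at most $\alpha+o(1)$ under FWER control and is $o(1)$ under FDV control. In (b), it forces a false discovery proportion of at least $1-1/\log p$, so its probability is at most $\alpha+o(1)$.

Thus $P(j_*\in\hat S)$, averaged over the prior, obeys the claimed bounds. Every vector in the support of the prior has $|S(a)|\ge k$ and $j_*\in S(a)$, so $\mathrm{Power}_d(a,k)$ obeys them too.

If $\varepsilon/\nu\to0$, omit both hidden blocks. Then $\gamma_*=o(t)$, so (D.1) eventually holds with $\gamma=0$. Step 4 applies with $g'=0$ and without the second log ratio. ∎

## E Proofs for Section 4

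**Proof of Corollary 1.** By homogeneity, $\varepsilon/t=\mathcal H(1,\gamma_*/t)-\mathcal H(1,0)$ and $\sigma_F^2/\sigma_*^2=\mathcal I(1,\gamma_*/t)/\mathcal I(1,0)$. Lemma A.1(ii) gives (a).

For (b), $\mathcal H(0,\gamma)=c_0\gamma$, and the derivative identity gives $\mathcal I(0,\gamma)=c_0/\gamma$. By continuity, $\gamma_*\sim\varepsilon/c_0$ and $\sigma_*^2\sim\varepsilon/(c_0^2n)$. ∎

**Proof of Proposition 1.** Let $m=\lfloor\log_2\{n/(s\log p)\}\rfloor$. Take disjoint batches of sizes $n_l=\lfloor n2^{l-m-1}\rfloor$ for $1\le l\le m$, and put $\varepsilon_l=s\log p/n_l$. Starting from any $v_0$ with $\|v_0\|_\Sigma=1$, compute on batch $l$

$$b_l=\sqrt{2/\pi}\,v_{l-1}+\frac1{n_l}\sum_i\{y_i-\operatorname{sign}(x_i^Tv_{l-1})\}\Theta x_i .$$

Keep the $s$ entries of $b_l$ largest in absolute value and normalize in $\|\cdot\|_\Sigma$ to obtain $v_l$. Given the earlier batches, $Eb_l=c_tw$, where $c_t=E[yx^Tw]\to\sqrt{2/\pi}$.

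Let $d_l=\|v_l-w\|_\Sigma$. For each $j$,

$$E\big[e^{|\Theta_j^Tx|}1\{y\ne\operatorname{sign}(x^Tv_{l-1})\}\big]\le C(t+d_{l-1}).$$

Indeed, the wedge on which $v_{l-1}$ and $w$ disagree contributes at most $Cd_{l-1}$, by polar coordinates in their plane. The label noise contributes at most $Ct$, since its conditional probability is at most $e^{-|x^Tw|/t}$. Bernstein's inequality gives, for all $l$ simultaneously and with probability $1-o(1/p)$,

$$\|b_l-c_tw\|_\infty\le C\Big\{\sqrt{(t+d_{l-1})\log p/n_l}+\log p/n_l\Big\}. \tag{E.1}$$

After hard thresholding and normalization, $d_l$ is at most $C\sqrt s$ times the left side. By the arithmetic-geometric mean inequality, $d_l\le(t+d_{l-1})/6+C\varepsilon_l$. Since $\varepsilon_1\asymp1$ and $\varepsilon_{l-1}\le3\varepsilon_l$, induction gives $d_l\le t+C'\varepsilon_l$.

At $l=m$, the right side of (E.1) is therefore at most $C''\sqrt{\nu\log p/n}$. Report the coordinates of $b_m$ exceeding this bound in absolute value, with their signs. No report is false. Since $\sigma_*^2\asymp\nu/n$, every $j$ with $|a_j|\ge C\sigma_*\sqrt{\log p}$ is reported. ∎
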